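# Better Than the Best Formulation: The Limits of DP-Aware Text-to-SQL under Path Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

PIMENTO (Sadia, Chen and Roy Chowdhury, 2026) lowers differential privacy (DP) noise by searching the equivalent SQL formulations of a question for the least sensitive one. We ask how far even a perfect search is from the best private answer. We study fixed schemas with acyclic foreign keys, private tables and infinite domains, where declared *path equations* make formulations equivalent.

For equi-join counts with equality selections on data columns, we construct an $\varepsilon$-DP mechanism that runs in polynomial time for fixed $\varepsilon$. On every database satisfying the constraints, its error is at most a constant times that of every unbiased $(\varepsilon/c)$-DP mechanism, where $c$ is a constant.

We then construct $N$-tuple databases on which this error is $O(1)$, while every bounded-size join formulation of an $(s+1)$-table count has smooth sensitivity at least $N^s/\mathrm{polylog}\,N$. Up to logarithms, this is the largest possible gap. A gap of $\Omega(N/\log N)$ remains for every fixed list of non-recursive SQL formulations that compare keys only for equality, even with nesting and aggregation.

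## 1 Introduction

A database extracted from text often records one fact in several places. A hospital may write a diagnosis both in a visit note and in a treatment protocol, with each medication order citing one of each. A researcher who asks "How many orders were placed for HIV?" can be answered by joining orders with visits or with protocols. The two queries agree, but they can need very different amounts of noise.

Sadia et al. [1] turn this observation into *DP-aware Text-to-SQL*. Their system, PIMENTO, spends part of its budget on a synthetic database and searches it for a correct formulation of least residual sensitivity. It finds one in up to 75.3% of their benchmark cases. Residual sensitivity is near-optimal for a given join on unconstrained data [4], so one might expect the remaining room for improvement to lie in the search.

We show that far more can be lost by answering through a formulation at all.

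**Redundancy as evidence.** Suppose many orders cite one visit. A join through that visit treats its diagnosis as a single point of failure. Yet a protocol confirms the diagnosis, another visit confirms the protocol, and so on. Changing the diagnosis while keeping the formulations equivalent means editing or cutting this whole chain. A fixed SQL query follows only boundedly many links. A mechanism can follow all of them.

**Our contributions.** We fix a schema with acyclic foreign keys and declared path equations, an equi-join count with equality selections on data columns, and $\varepsilon$. All tables are private and domains are infinite. Privacy holds on all databases, and accuracy is measured on those satisfying the constraints.

- **An instance-optimal mechanism.** We give a polynomial-time $\varepsilon$-DP mechanism whose error on each database is at most a constant times that of every unbiased $(\varepsilon/c)$-DP mechanism (Theorem 1).
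- **Selection is unnecessary.** Without synthetic data, it matches the best bounded-size join formulation up to a constant factor (Corollary 1).
- **Selection is insufficient.** Its error can be $O(1)$ where every bounded-size join formulation needs almost the maximum possible noise. Longer joins and aggregate SQL still leave a nearly linear gap (Theorem 2). These lower bounds use no complexity assumption.

## 2 Background

**Differential Privacy.** A database is a finite set of tuples, and $N=|D|$. Two databases are neighbors if $|D\triangle D'|=1$. A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]$ for all neighbors and events $O$.

**Smooth sensitivity.** The local sensitivity $\mathrm{LS}(F,D)$ is the supremum of $|F(D)-F(D')|$ over neighbors $D'$. A function is $\gamma$-smooth if it changes by a factor of at most $e^\gamma$ between neighbors. The least $\gamma$-smooth upper bound on local sensitivity is
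$$\mathrm{SS}_\gamma(F,D)=\sup_{D'}e^{-\gamma|D\triangle D'|}\,\mathrm{LS}(F,D').$$

**Fact 1** ([2]; see [4, §2.3]). *Let $S$ be an $(\varepsilon/10)$-smooth upper bound on $\mathrm{LS}(F,\cdot)$, and let $\eta$ have density proportional to $1/(1+z^4)$. Then $F(D)+10S(D)\eta/\varepsilon$ is $\varepsilon$-DP. Here $\mathbb E\eta=0$ and $\mathbb E|\eta|\le1$.*

**Residual sensitivity (RS).** RS is an efficiently computable smooth upper bound for join counts [3, 4]. Hence $\mathrm{RS}\ge\mathrm{SS}$, and our lower bounds on SS apply to it. For a join of $s+1$ tables, RS is $O(N^s)$.

**Aggregate SQL.** By this we mean non-recursive SQL with nesting, set operations, grouping, aggregation and arithmetic, in which keys are compared only for equality. Formally, such a query is a closed numerical term of the aggregate logic of [5]. Call two elements of a relational structure adjacent if they share a tuple.

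**Fact 2** (Hanf locality [5], [6, Ch. 8]). *Every such query has a radius $\rho$ with the following property. If a bijection between two structures preserves the isomorphism type of every radius-$\rho$ ball, then the query has the same value on both.*

## 3 Problem Statement

**Schemas.** Each table has a key. Every other column is a foreign key or a data column, and the foreign-key graph is acyclic. Data values and the keys of each table come from disjoint infinite sets.

A *path* is a nonempty sequence of non-key columns, each after the first lying in the table referenced by the previous one. We write $u.p$ for the value reached from $u$ along $p$. A *path equation* [10] states that two paths from one table always reach the same value. The path equations are public.

A database is *legal* if keys are unique, foreign keys resolve, and all path equations hold.

**Queries.** A query has *roots* $y_1,\dots,y_s$, each ranging over a table, and a conjunction $\varphi$ of equations. Each side of an equation is a data constant or a term $y_i.p$. On a legal database, $q(D)$ counts the *answers*, which are the assignments of roots satisfying $\varphi$.

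Every well-typed equi-join `COUNT(*)` with equality selections on data columns has this form, including self-joins and cyclic joins. To see this, make each table occurrence a root, and repeatedly substitute away any root whose key is equated to another term.

The *nodes* of $q$ are its roots and the proper prefixes of its terms. They form a forest, and each names a tuple that must be read. Let $m$ be their number. We assume that $q$ is nonzero on some legal database.

**Motivating Scenario.** Our running schema is

> Order(id, visit, protocol), Visit(id, dx), Protocol(id, dx),
> with Order.visit.dx = Order.protocol.dx.

The query $q_s$ counts $s$-tuples of orders that cite the same visit, where that visit has dx = HIV. It is a join of $s+1$ tables, and $q_1$ is the researcher's question.

**Formulations.** A *formulation* of $q$ is a function $P$, defined on all databases, that equals $q$ on legal ones. It has *degree* $d$ if
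$$P(D)=\sum_{U\subseteq D,\ |U|\le d}c_U$$
for some real coefficients $c_U$. This covers every join count of at most $d$ tables with arbitrary predicates, and all linear combinations of such counts.

**The noise floor.** The *error* of $\mathcal M$ on a legal $D$ is $\mathbb E|\mathcal M(D)-q(D)|$. We call $\mathcal M$ *unbiased* if $\mathbb E\mathcal M(D)=q(D)$ on every legal $D$. Some such restriction is needed, since a constant output is perfect on one database. Define
$$L_\alpha(D)=\sup_{D'\text{ legal}}e^{-\alpha|D\triangle D'|}\,|q(D')-q(D)|.$$
The following argument is standard; compare [7].

**Lemma 1.** *Every unbiased $\alpha$-DP mechanism has error at least $L_\alpha(D)$ on every legal $D$.*

*Proof.* Let $D'$ be legal and at distance $k$. Group privacy and Jensen's inequality give
$$\mathbb E|\mathcal M(D)-q(D)|\ge e^{-\alpha k}\,\mathbb E|\mathcal M(D')-q(D)|\ge e^{-\alpha k}|q(D')-q(D)|.\qquad∎$$

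This leads to our question:

> *Can the noise floor be approached efficiently, and does any formulation approach it?*

## 4 Mechanism Description

Two simple approaches fall short. Voting among the join paths is itself an aggregate SQL formulation, which Theorem 2 rules out. Enumerating the legal databases within the relevant distance, $\Theta(\log N)$, takes quasi-polynomial time.

We instead repair the database, answer on the repair, and calibrate noise to the parts of the answer that the constraints leave undetermined. Let $a$ be the largest number of columns in a table, and set
$$\beta=\frac{\varepsilon}{10(3a+4)},\qquad H=\frac m\beta .$$

### 4.1 Repair

A database $E$ is *consistent* if it is contained in a legal database, called a *completion* of $E$. A consistent $E$ has a generic completion $G(E)$, which fills in every forced value and uses fresh values elsewhere (App. A.1).

For any $D$, let $\mathrm{miss}(D)$ count the distinct keys that are referenced in $D$ but have no tuple. Let $E_D$ be a largest consistent subset of $D$, chosen deterministically. Put
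$$r(D)=\mathrm{miss}(D)+|D\setminus E_D|,\qquad B(D)=b\,(|D|+m/\beta)^m,$$
where $b$ is a constant fixed in App. A.3. Call $D$ *far* if $e^{\beta r(D)}>B(D)$. Define
$$F(D)=\begin{cases}0&\text{if $D$ is far,}\\ q(G(E_D))&\text{otherwise.}\end{cases}$$
On legal databases, $r=0$ and $F=q$.

### 4.2 Open Groups

Let $E$ be consistent. A *partial match* assigns some of the roots, possibly none, to tuples of $E$. A node is *read* if it is an assigned root, or if its parent is read and the key it evaluates to has a tuple in $E$. Let $A$ be the set of read nodes.

Evaluate $\varphi$ as far as the read nodes allow. Each side becomes one of:

- a constant;
- a term $u.p$, where the key $u$ has no tuple in $E$;
- a term $y.p$, where the root $y$ is unassigned.

Discard the match if an equation now equates distinct constants. Otherwise drop the equations between equal constants, and call the remaining list $\psi$, remembering each equation's position in $\varphi$. Matches with the same pair $g=(A,\psi)$ form a *group*, of size $W_E(g)$.

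**Definition 1.** A nonempty group is *open* if both conditions hold:

1. $\psi$ is satisfiable in some completion of $E$.
2. Some root is unassigned, or $\psi$ fails in some completion of $E$.

**Example.** If visit $v$ is missing, the orders citing it form a group for $q_1$, with $\psi=(v.\mathrm{dx}=\mathrm{HIV})$. This group is not open if some chain of orders connects $v$ to a visit or protocol that is present.

### 4.3 Release

Define
$$M(E)=\max_{(A,\psi)\text{ open}}H^{m-|A|}\,W_E(A,\psi),\qquad S_0(D)=\max_{E\subseteq D\text{ consistent}}e^{-\beta|D\setminus E|}M(E).$$
Group sizes play the role of the boundary multiplicities in RS. The difference is that a group counts only after enough tuples have been erased to open it.

With $C_0=O(\beta^{-m})$ fixed in App. A.3 and $\eta$ as in Fact 1, let
$$S(D)=\min\{B(D),\ C_0e^{3\beta r(D)}S_0(D)\},\qquad \mathcal M^\star(D)=F(D)+20S(D)\eta/\varepsilon .$$

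**Theorem 1 (Instance optimality).** *Fix a schema, path equations and a query as in Section 3. There is a constant $c\ge1$ such that for every $\varepsilon\in(0,1]$:*

1. *$\mathcal M^\star$ is $\varepsilon$-DP on all databases, legal or not.*
2. *$\mathcal M^\star$ is unbiased, and its error on every legal $D$ is at most $c\,\varepsilon^{-(2m+1)}L_{\varepsilon/c}(D)$.*
3. *$\mathcal M^\star$ runs in time $(N+2/\varepsilon)^{O(1/\varepsilon)}$, counting real arithmetic and noise sampling at unit cost.*

The proof is in App. A.1–A.5.

## 5 Analytical Evaluation

We compare $\mathcal M^\star$ with an oracle that sees $D$ and picks a formulation at no privacy cost. Fix $\varepsilon\in(0,1]$ and the smoothing parameter $\gamma\in(0,1]$ used for the formulation.

### 5.1 RQ1: Can a Formulation Beat the Mechanism?

**Lemma 2.** *Let $P$ be a degree-$d$ formulation, and let $D,D'$ be legal and at distance $k\ge1$. Then*
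$$|q(D')-q(D)|\le(6k)^d\,\mathrm{SS}_\gamma(P,D).$$

The proof is in App. A.6. Since $e^{-\alpha k}(6k)^d\le(3d/\alpha)^d$, Theorem 1 gives the following.

**Corollary 1.** *For each $d$ there is a constant $C_d$ such that, on every legal $D$, the error of $\mathcal M^\star$ is at most $C_d\,\mathrm{SS}_\gamma(P,D)$ for every degree-$d$ formulation $P$.*

### 5.2 RQ2: Can the Mechanism Beat Every Formulation?

**Theorem 2 (Limits of reformulation).** *Consider the running schema. For each statement below, there are legal databases of arbitrarily large size $N$ on which $\mathcal M^\star$ has error $O(1)$ and the statement holds.*

*(a) Every join count that formulates $q_1$, with any number of tables and any predicates, has local sensitivity $\Omega(N/\log N)$.*

*(b) For fixed $s$ and all $d$, every degree-$d$ formulation of $q_s$ has smooth sensitivity at least $N^s/(C\log N)^{s+d}$, where $C$ does not depend on $d$.*

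*(c) For a fixed finite list of aggregate SQL formulations of $q_1$, every member of the list has smooth sensitivity $\Omega(N/\log N)$.*

The proof is in App. A.6. In (a) and (b), the formulation may be written after seeing the database. Part (a) is witnessed by deleting a tuple, so it also applies to sensitivity measures that consider only deletions. Part (b) matches the $O(N^s)$ ceiling on RS up to logarithms for fixed $d$. It remains $N^{s-o(1)}$ for all $d=o(\log N/\log\log N)$.

## 6 Related Work

**DP for joins.** Sadia et al. [1] introduced DP-aware Text-to-SQL, whose target is the least sensitive formulation. Dong and Yi [3, 4] proved that RS is neighborhood-optimal for a given join. Their benchmark requires accuracy on illegal neighbors too, so it does not conflict with Theorem 2. Our groups and their geometric weights adapt their residual queries.

**Accuracy under a hypothesis.** Restricted sensitivity, due to Blocki et al. [8], requires privacy everywhere and accuracy on a subset. Our repair step follows their idea of projecting onto the subset and inflating the noise by a smooth distance estimate. Borgs et al. [9] extend any private mechanism from a subset to all inputs, with no efficiency guarantee. Asi and Duchi [7] study instance optimality among unbiased mechanisms. To our knowledge, attaining this benchmark in polynomial time under path equations is new, as is its separation from SQL formulations.

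**Constraints in DP.** Arapinis et al. [14] bound the global sensitivity of counting queries under dependencies. PrivateSQL [15], R2T [16] and DP4SQL [17] use foreign keys to define the protected entity, and Blowfish [18] uses constraints to redefine neighbors. We keep ordinary tuple-level neighbors.

**Repairs.** Generic completions are the universal solutions of data exchange [11], computed by congruence closure [12]. Largest consistent subsets are a form of cardinality repair [13]. Lemma 6 combines congruence closure with the standard bounded search tree for hitting sets.

## 7 Conclusion

Under path equations, the best formulation can be almost as noisy as possible on databases where constant error is efficiently achievable. Our mechanism is a feasibility result: its running-time exponent is large, it needs the equations to be declared, and we have not implemented it. We leave open whether the exponent can be made independent of $\varepsilon$, and whether Theorem 1 extends to public tables, range predicates or cyclic foreign keys.

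## Ethical Considerations

This work uses no personal data. Its gains come from facts repeated across many tuples, which tuple-level DP does not promise to hide. If those tuples all describe one person, a custodian should protect a larger unit than the tuple.

## A Appendix: Proofs

In A.1–A.5, hidden constants depend only on the schema, the path equations and the query. Every list $\psi$ has bounded size.

### A.1 Generic Completions

A *term* is a constant (a key or data value), a variable ranging over a table, or $u.p$ for a key or variable $u$. For a database $E$ and a list $\psi$ of equations, let $\equiv_{E,\psi}$ be the least equivalence relation on terms such that:

- the equations of $\psi$ hold;
- $u.f\equiv v$ whenever a tuple of $E$ with key $u$ has value $v$ in column $f$;
- $t.p\equiv t.p'$ for each path equation $p=p'$ and each term $t$ of its table;
- $t\equiv t'$ implies $t.f\equiv t'.f$.

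A *clash* is a pair of distinct equivalent constants. Keys and variables that occur in neither $E$ nor $\psi$ interact with nothing else, so including or omitting them changes no other equivalence. By acyclicity there are $O(1)$ paths, so the relation is computable in polynomial time.

**Lemma 3.** *Consider the terms over the constants of $E$, $\psi$ and $\varphi$ and the variables of $\psi$.*

1. *If there is no clash, then $E$ has a completion $G(E,\psi)$ in which two terms are equal exactly when they are equivalent. It has $O(\mathrm{miss}(E)+1)$ tuples outside $E$.*
2. *Suppose the keys of $\psi$ occur in $E$, and $\psi$ holds in some completion under some assignment. Then equivalent terms are equal there. In particular, there is no clash.*

*Proof.* For (1), name each class by its constant, or by a fresh value if it has none. For each key-valued class $[t]$, create one tuple whose column $f$ is $[t.f]$. The four rules make this database well defined and legal, make it contain $E$, and make $\psi$ hold. Each new tuple's class contains a term starting at a missing key or at a key or variable of $\psi$. There are $O(\mathrm{miss}(E)+1)$ such terms.

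For (2), equality in the completion satisfies all four rules. ∎

Write $G(E)=G(E,\emptyset)$. If $E$ is legal, then $G(E)=E$. By Lemma 3, a nonempty group $(A,\psi)$ is open exactly when both of the following hold:

- **(O1)** $\equiv_{E,\psi}$ has no clash.
- **(O2)** Some root is unassigned, or some equation of $\psi$ is not in $\equiv_{E,\emptyset}$.

So $M(E)$ is computable in polynomial time.

The group of the empty match is always open. Indeed, take a legal database with an answer, rename its keys, and add it to $G(E)$. Hence
$$1\le M(E)\le H^m(|E|+1)^m,\qquad S_0(D)\ge e^{-\beta r(D)}.\tag{1}$$

### A.2 Two Properties of Open Groups

**Lemma 4 (Soundness).** *If completions $D_1,D_2$ each have at most $k$ tuples outside $E$, then $|q(D_1)-q(D_2)|\le(k+1)^mM(E)$.*

*Proof.* For a nonempty group $g=(A,\psi)$, let $n_i(g)$ count the assignments of its unassigned roots to tuples of $D_i\setminus E$ that satisfy $\psi$ in $D_i$. Restricting each answer to the roots whose tuples lie in $E$ gives
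$$q(D_i)=\sum_gW_E(g)\,n_i(g).$$
If $g$ is not open, then $n_1(g)$ and $n_2(g)$ are both 0 or both 1. If $g$ is open, then $W_E(g)\le M(E)$. It therefore suffices to show that $\sum_gn_i(g)\le(k+1)^m$.

Call an unread node a *frontier node* if it is a root or its parent is read. A group together with a satisfying assignment maps each frontier node to a tuple of $D_i\setminus E$. This partial map determines $A$, the assignment, and every non-constant side of $\psi$. It also determines each constant side, which equals the opposite side in $D_i$. There are at most $(k+1)^m$ such partial maps. ∎

**Lemma 5 (Stability).** *If $E$ is consistent and $x\in E$, then $M(E)\le e^\beta M(E-x)$.*

*Proof.* Let $g=(A,\psi)$ attain $M(E)$. For each member of $g$, unassign the roots assigned to $x$ and evaluate the resulting match in $E-x$. It is not discarded. Its read set $A'$ is $A$ without the nodes that read $x$ and their descendants.

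Fix $A'$. Distinct members yield distinct matches, because the roots in $A\setminus A'$ were all assigned to $x$.

These matches share one list $\psi'$. Each non-constant side is either unchanged from $\psi$ or starts at a node that read $x$, so it is determined by $g$, $A'$ and $x$. A constant side is determined by $\psi$ if its equation was in $\psi$. Otherwise the equation was dropped in $E$, and the constant equals the value reached in $E$ from $x$ along the opposite side.

In every completion of $E$, the list $\psi'$ is equivalent to $\psi$ once the newly unassigned roots are set to $x$. Completions of $E$ are also completions of $E-x$, so $(A',\psi')$ is open in $E-x$. Its size is therefore at most $H^{|A'|-m}M(E-x)$. Summing over $A'$,
$$M(E)\le M(E-x)\sum_{A'\subseteq A}H^{|A'|-|A|}\le(1+1/H)^mM(E-x)\le e^\beta M(E-x).\qquad∎$$

### A.3 Privacy

Let $D'=D+x$.

**Smoothness.** Every consistent subset of $D$ is one of $D'$, so $S_0(D')\ge e^{-\beta}S_0(D)$. Conversely, let $E$ attain $S_0(D')$. Then $E-x\subseteq D$ and $|D\setminus(E-x)|\le|D'\setminus E|$. By Lemma 5, $S_0(D)\ge e^{-\beta}S_0(D')$.

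Consistency is closed under subsets, so $|D\setminus E_D|$ changes by at most 1 between neighbors. The quantity $\mathrm{miss}$ changes by at most $a$, and $B$ is $\beta$-smooth. Thus $S$ is smooth with parameter $(3a+4)\beta=\varepsilon/10$.

**Upper bound.** We show that $|F(D)-F(D')|\le\max\{S(D),S(D')\}$.

Generic completions have linear size. So we can fix $b\ge1$ such that, at every database, $B$ is at least the value of $F$ there and at all neighbors. If either $D$ or $D'$ is far, then (1) and $C_0\ge1$ give $S=B$ at that database, and the claim follows.

Otherwise let $r=r(D)$ and $E=E_D\cap E_{D'}$. Then $|D\setminus E|\le2r+1$. We also have $\mathrm{miss}(E_D)\le r$ and $\mathrm{miss}(E_{D'})\le r+a+1$. Hence $G(E_D)$ and $G(E_{D'})$ are completions of $E$ with $O(r+1)$ tuples outside $E$. Lemma 4 gives, for a constant $c_1\ge1$,
$$|F(D)-F(D')|\le(c_1(r+1))^mM(E)\le(c_1(r+1))^me^{\beta(2r+1)}S_0(D).$$
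Set $C_0=\sup_{j\ge0}(c_1(j+1))^me^{\beta(1-j)}=O(\beta^{-m})$. The right side is then at most $C_0e^{3\beta r}S_0(D)$. The difference is also at most $B(D)$, which proves the claim.

Since $e^{\varepsilon/10}\le2$, the function $2S$ is an $(\varepsilon/10)$-smooth upper bound on $\mathrm{LS}(F,\cdot)$. Fact 1 proves Theorem 1(1). ∎

### A.4 Accuracy

Let $D$ be legal. Then $F(D)=q(D)$, so the mechanism is unbiased. Let $E=D\setminus X$ and an open group $(A,\psi)$ of size $W$ attain $S_0(D)$. Then
$$S(D)\le C_0H^me^{-\beta|X|}W,\qquad \mathrm{miss}(E)\le|X|.$$

We use one observation. Adding a copy of a tuple under a fresh key preserves legality and all existing answers. The copy can also replace the original as a root of any answer, because the paths in $\varphi$ are nonempty.

**Case 1: some root is unassigned.** Let $D_1=G(E,\psi)$, with its assignment satisfying $\psi$. Obtain $D_2$ by copying the tuple given to one unassigned root. Each member of the group extends to a distinct new answer that uses the copy. Hence $W\le q(D_2)-q(D_1)$.

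**Case 2: all roots are assigned.** Let $D_1=G(E)$ and $D_2=G(E,\psi)$. Let $Z$ count the answers of $D_1$ that have a root outside $E$.

Every other answer of $D_1$ is an answer of $D_2$, since $\equiv_{E,\emptyset}$ is contained in $\equiv_{E,\psi}$. The $W$ members are answers of $D_2$, and by (O2) they are not answers of $D_1$. So $q(D_2)\ge q(D_1)-Z+W$.

Obtain $D_3$ from $D_1$ by copying every tuple of $D_1\setminus E$. Then $q(D_3)\ge q(D_1)+Z$. Adding the two inequalities gives
$$W\le\big(q(D_2)-q(D_1)\big)+\big(q(D_3)-q(D_1)\big).$$

In both cases some $D_i$ has $|q(D_i)-q(D)|\ge W/4$. Each $D_i$ is legal, and by Lemma 3 it lies within distance $c_2(|X|+1)$ of $D$ for a constant $c_2$. Therefore
$$e^{-\beta|X|}W\le4e^\beta L_{\beta/c_2}(D).$$
The error is at most $20S(D)/\varepsilon=O(\varepsilon^{-(2m+1)})\,L_{\beta/c_2}(D)$. Since $L_\alpha$ is nonincreasing in $\alpha$, this proves Theorem 1(2). ∎

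### A.5 Running Time

A value may be forced by a long derivation, and branching on all of its tuples would be too slow. We branch on one inference at a time.

**Lemma 6 (Search).** *Suppose we are given $k\ge1$, a database $D$ with $\mathrm{miss}(D)\le k$, a set $Y_0\subseteq D$, a list $\psi$, and optionally a pair of terms. Call $X$ good if $Y_0\subseteq X\subseteq D$ and $\equiv_{D\setminus X,\psi}$ has no clash and does not contain the pair. In time $2^{O(k)}\mathrm{poly}(N)$ we can list good sets so that every good $X$ with $|X|\le k$ contains a listed set.*

*Proof.* Fix a good $X$ with $|X|\le k$, and write $\equiv_X$ for its relation. We describe a search tree and follow a branch whose erased set $Y$ stays inside $X$.

Start with $Y=Y_0$, and abandon any branch with $|Y|>k$. While two tuples of $D\setminus Y$ share a key, branch on which one to add to $Y$. At least one of them is in $X$.

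After this, each term $t$ has a normal form $\bar t$, obtained by evaluating it as far as possible in $D\setminus Y$. Evaluation reads $O(1)$ tuples, and $t\equiv_X\bar t$ if none of them is in $X$. A non-constant normal term starts at a variable or at a key with no tuple in $D\setminus Y$. There are $O(k)$ such terms, and they remain normal as $Y$ grows.

The search also keeps an equivalence relation $\Theta$ on normal terms, in which each term begins as a singleton. On the branch we follow, $\Theta$ is contained in $\equiv_X$.

A *defect* is a pair $(t,t')$ whose normal forms are not $\Theta$-equivalent and which is one of:

- an equation of $\psi$;
- a path equation applied to a normal term;
- a pair $(v.f,v'.f)$ with $v\mathrel\Theta v'$.

In each case $t\equiv_Xt'$. Apply the following rules until neither applies.

1. If there is a defect, pick one. Branch between adding to $Y$ one of the tuples read in normalizing it, and merging the classes of $\bar t$ and $\bar t'$. Abandon a merge that joins two constants. If no tuple read is in $X$, then $\bar t\equiv_X\bar t'$, so some branch preserves both invariants.
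2. If the given pair has $\Theta$-equivalent normal forms, branch on adding to $Y$ one of the tuples read in normalizing it. One of them is in $X$, since the pair is not in $\equiv_X$.

Each merge reduces the number of constant-free classes by one, and only $O(k)$ such classes are ever created. There are at most $k$ erasures. The tree therefore has depth $O(k)$ and bounded arity, with polynomial work per node.

When neither rule applies, list $Y$. The relation "$\bar t\mathrel\Theta\bar t'$" then satisfies the four rules of A.1 for $D\setminus Y$ and $\psi$, so it contains $\equiv_{D\setminus Y,\psi}$. It has no clash and omits the given pair. Hence $Y$ is good. ∎

**Computing $F$.** Let $k_0=\lceil\beta^{-1}\ln B(D)\rceil$. If $\mathrm{miss}(D)>k_0$, then $D$ is far. Otherwise apply Lemma 6 with $k=k_0$ and with $Y_0$ and $\psi$ empty. This either finds $E_D$ and $r(D)$ or shows that $D$ is far. For far $D$ we have $F=0$ and $S=B$.

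**Computing $S_0$ when $D$ is not far.** Let $D\setminus X$ and $g=(A,\psi)$ attain $S_0(D)$. By (1),
$$|X|\le k:=r(D)+\lceil m\beta^{-1}\ln(H(N+1))\rceil .$$
There are polynomially many possibilities for $g$, and we try them all.

Let $Y_0$ consist of the tuples of $D$ whose key starts a non-constant side of $\psi$. These keys are missing from $D\setminus X$, so $Y_0\subseteq X$. Lemma 6 lists a set $Y_1\subseteq X$ for which (O1) holds.

If some root is unassigned, put $Y_2=Y_1$. Otherwise apply Lemma 6 again from each listed set, with the empty list and with each equation of $\psi$ as the pair. This lists a set $Y_2$ with $Y_1\subseteq Y_2\subseteq X$ for which (O2) holds. Erasing more tuples preserves (O1).

Now $D\setminus Y_2$ is consistent, contains $D\setminus X$, and still lacks the keys at which the evaluation of $g$ stops. So every member of $g$ remains a member, and $g$ is open. Thus $Y_2$ scores at least as high as $X$. Maximizing $e^{-\beta|Y|}M(D\setminus Y)$ over all listed sets therefore gives $S_0(D)$ exactly.

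Both $k_0$ and $k$ are $O(\varepsilon^{-1}\log(N+2/\varepsilon))$, which proves Theorem 1(3). ∎

### A.6 Lower Bounds for Formulations

**Proof of Lemma 2.** For $U\subseteq D\triangle D'$, let $h(U)=P(D\triangle U)$. This is a polynomial of degree at most $d$ in the indicators of $U$. Möbius inversion gives
$$q(D')-q(D)=\sum_{1\le|U|\le d}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}h(V).$$
There are at most $k^d$ sets $U$. Each inner sum pairs into at most $2^d$ differences of $P$ between neighbors within distance $d$ of $D$. Each difference is at most $e^{\gamma d}\,\mathrm{SS}_\gamma(P,D)$ in absolute value. Finally, $2e^\gamma\le6$. ∎

**Proof of Theorem 2.** Let $\alpha=\varepsilon/c$, with $c$ from Theorem 1. Take $n$ large and $w=\lceil e^{\alpha n/(4s)}\rceil\ge n$, where $s=1$ in (a) and (c).

A *ring* of length $\ell$ has $\ell$ visits and $\ell$ protocols alternating around a cycle, all with one diagnosis. Each of its $2\ell$ consecutive pairs is cited by $w$ orders. We use the following legal databases:

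- $D_{\rm flu}$ is one ring of length $n$ with diagnosis flu.
- $D_{\rm HIV}$ is the same ring with diagnosis HIV.
- $J_t$, for $0\le t\le n$, has an HIV ring of length $n+t$ and a flu ring of length $2n-t$.

Each has size $N=\Theta(nw)$. Hence $n=\Theta(\log N)$ and $w=\Theta(N/\log N)$, and $N^s\le e^{\alpha n/2}$ for large $n$.

**The mechanism has constant error.** Let $D$ be one of these databases, and let $D'$ be legal and at distance $k$.

Suppose $k<n$. Every consecutive pair keeps an original order, so all keys of a ring are present in $D'$ and share one diagnosis. Some original visit or protocol of each ring survives, so that diagnosis is unchanged. Thus $q_1$ changes by at most $k$. If $D=D_{\rm flu}$, only inserted orders can have diagnosis HIV, so $q_s(D')\le k^s$.

Suppose $k\ge n$. Then
$$e^{-\alpha k}|q_s(D')-q_s(D)|\le e^{-\alpha k}N^s(1+k)^s\le e^{-\alpha k/2}(1+k)^s .$$

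So $L_\alpha=O(1)$ for $q_1$ on all these databases, and for $q_s$ on $D_{\rm flu}$. Theorem 1 gives error $O(1)$.

**Part (a).** A join that formulates $q_1$ has $2nw$ results on $D_{\rm HIV}$ and none on $D_{\rm flu}$. Every result must therefore use one of the $2n$ tuples of $D_{\rm HIV}\setminus D_{\rm flu}$. One of these tuples is used by at least $w$ results, so the local sensitivity at $D_{\rm HIV}$ is at least $w$.

**Part (b).** The databases $D_{\rm flu}$ and $D_{\rm HIV}$ are at distance $4n$. Their answers differ by $n(2w)^s\ge(N/2n)^s$. Lemma 2 gives
$$\mathrm{SS}_\gamma(P,D_{\rm flu})\ge N^s/(24n)^{s+d}.$$

**Part (c).** Let the list be $P_1,\dots,P_K$. On databases that use only the two diagnoses, encode the dx columns by unary predicates on keys. Each $P_i$ is then an aggregate SQL query over a structure whose only adjacencies come from orders. Let $\rho$ be a radius from Fact 2 that works for all of them, and put $\lambda=2\rho+2+K$.

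For $0\le t\le K$, obtain the illegal database $J'_t$ from $J_t$ by relabelling a stretch of the flu ring as HIV. The stretch starts at a visit and contains $\lambda-t$ visits and $\lambda-t$ protocols. This takes at most $4\lambda$ edits.

The remaining flu stretch has $2n-\lambda$ visits and as many protocols, whatever $t$ is. The relabelled stretch is too long for a radius-$\rho$ ball to reach across it. So the elements whose ball contains a flu label correspond one-to-one across $t$, with isomorphic balls. Every other key has an all-HIV ball, whose type depends only on its table. The table sizes do not depend on $t$.

By Fact 2, each $P_i$ therefore takes a single value $z_i$ on $J'_0,\dots,J'_K$.

The true answers $q_1(J_t)=2w(n+t)$ are spaced $2w$ apart. So each $z_i$ is at distance less than $w$ from at most one of them. There are $K+1$ answers and $K$ formulations, so some $t$ satisfies
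$$|P_i(J_t)-P_i(J'_t)|\ge w\quad\text{for every }i.$$
For each $i$, one of the at most $4\lambda$ edits from $J_t$ to $J'_t$ changes $P_i$ by at least $w/(4\lambda)$. Therefore
$$\mathrm{SS}_\gamma(P_i,J_t)\ge\frac{e^{-4\gamma\lambda}\,w}{4\lambda}=\Omega(N/\log N).\qquad∎$$
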